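\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kmax}{k_{\max}}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of benign over-fitting bounds for regression onto random functional covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
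We give a short, self-contained proof of the main theorem of Jones and Whiteley, which bounds the bias and variance of ridge and ridge-less regression under the Latent Metric Model. Expanding one square shows that the estimator is a stable function of the responses. The variance bound then follows by summing over rows, and the bias bound by comparison with one response vector on which the estimator is known exactly. The proof uses no matrix inversion identity and no upper bound on the sample covariance of the leading eigenfunctions. It gives explicit constants and lowers the power of the concentration coefficient in the bias bound from three to two. We also reprove the companion bounds for finite-rank kernels and for the residual terms.
\end{abstract}

\section{Introduction}

Many finite-sample analyses of benign over-fitting \cite{BLLT,TB} divide the features into a \emph{head}, consisting of the $k$ directions of largest variance, and a \emph{tail}, whose Gram matrix acts as a regulariser. Tsigler and Bartlett \cite{TB} bounded the bias and variance of ridge regression in this way for sub-Gaussian covariates. Barzilai and Shamir \cite{BS} carried the argument over to general Mercer kernels. Jones and Whiteley \cite{JW} extended it to the Latent Metric Model (LMM) of \cite{WGR}, in which the covariates are dependent and the observed Gram matrix is a random perturbation of a kernel matrix. This line of proof solves for the head of the estimator, then estimates separately how the head of the signal, the tail of the signal and the noise enter the head and the tail of the error.

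Other arguments are available when there is no perturbation. McRae, Karnik, Davenport and Muthukumar \cite{MKDM} give a linear-algebraic analysis for targets lying in the head, under a two-sided condition linking the head covariance to the conditioning of the tail. Gavrilopoulos, Lecu\'e and Shang \cite{GLS} argue geometrically, through restricted isomorphy and a Dvoretzky--Milman theorem. A compact calculation of Woodbury type, for a tail Gram matrix within constant factors of a multiple of the identity, appears in \cite{ITJ}.

Our aim is to prove the main theorem of Jones and Whiteley \cite[Theorem 1]{JW} at full strength without solving for the estimator. One inequality, Lemma \ref{lem:stable}, controls its head and tail together for every response vector, and both bounds are read off from it. No lemma from the papers above is used.

The head--tail split is that of \cite{TB}, and the model and the quantities in the statements are those of \cite{BS,JW}. Two further ideas are classical. Deducing an error bound from stability and exact reproduction is the pattern of Lebesgue's lemma in approximation theory; see \cite{CDL} for its use in least squares with random samples. Writing the target as the image of a vector under the adjoint of the forward map is the source condition of regularisation theory \cite{EHN}; we do this for the head only, with the sampling operator as the forward map. The contribution here is the one-step proof of stability and its combination with this choice of source vector. We also need the lower matrix Chernoff bound \cite{AW,Tropp}, and we include a proof of the case required.

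The material is arranged in three further sections and an appendix.
\begin{itemize}
\item Section \ref{sec:model} describes the LMM and the regression problem.
\item Section \ref{sec:main} states Theorems \ref{thm:main}--\ref{thm:residual}, which imply the theorems with the same numbers in \cite{JW}, together with the stability inequality.
\item Section \ref{sec:interp} compares the argument with earlier proofs and notes its consequences.
\item Appendix \ref{sec:proofs} contains all the proofs. The whole proof of the main theorem is in Section \ref{sec:proof_main}.
\end{itemize}

\section{Model and assumptions}\label{sec:model}

\subsection{The Latent Metric Model and the regression problem}

Let $\mu$ be a Borel probability measure with full support on a metric space $\mathcal{Z}$. The training data are
\[
\m{x}_i=\bpsi(z_i)+\sigma_x\m{e}_i\in\R^p,\qquad y_i=g(z_i)+\epsilon_i,\qquad i=1,\ldots,n,
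\]
where $\sigma_x\geq0$, the function $g:\mathcal{Z}\to\R$ is unknown, and the following four ingredients are independent:
\begin{itemize}
\item unobserved points $z_i$, drawn i.i.d.\ from $\mu$;
\item a vector $\bpsi=[\psi_1\,\cdots\,\psi_p]^\top$ of real random functions on $\mathcal{Z}$;
\item i.i.d.\ vectors $\m{e}_i$ with independent entries of mean $0$ and variance $1$;
\item i.i.d.\ variables $\epsilon_i$ of mean $0$ and variance $\sigma_y^2$.
\end{itemize}
Let $\m{X},\bPsi,\m{E}$ be the $n\times p$ matrices with rows $\m{x}_i^\top,\bpsi(z_i)^\top,\m{e}_i^\top$, and let $\m{y},\beps$ be the vectors with entries $y_i,\epsilon_i$. A test covariate $\m{x}_{test}=\bpsi(z_{test})+\sigma_x\m{e}_{test}$ is formed from the same $\bpsi$ and an independent copy $(z_{test},\m{e}_{test})$ of $(z_1,\m{e}_1)$. Ridge regression of $\m{y}$ onto $p^{-1/2}\m{X}$ with parameter $\gamma\geq0$ predicts $g(z_{test})$ by
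\[
\hat y_{test}\coloneqq p^{-1}\m{x}_{test}^\top\m{X}^\top\m{A}^{-1}\m{y},\qquad \m{A}\coloneqq p^{-1}\m{X}\m{X}^\top+n\gamma\m{I}_n .
\]

\subsection{Assumptions and the implicit kernel}

\begin{assump}\label{ass:cont}
The space $\mathcal{Z}$ is compact, and each $z\mapsto\psi_j(z)$ is a continuous map into $L_2(\Prob)$.
\end{assump}

The \emph{implicit kernel} $p^{-1}\E[\bpsi(z)^\top\bpsi(z')]$ is then continuous and positive semidefinite. By Mercer's theorem \cite[Theorem 4.49]{SC} it equals $\phi(z)^\top\phi(z')$, where $\phi(z)=(\lambda_l^{1/2}u_l(z))_{l}\in\ell_2$, the $u_l$ are orthonormal in $L_2(\mu)$, and the sequence $\lambda_1\geq\lambda_2\geq\cdots$ is summable. We keep only the positive eigenvalues and denote their number by $\kmax\leq\infty$.

\begin{assump}\label{ass:g}
We have $g(z)=\phi(z)^\top\theta^*$ for some $\theta^*\in\ell_2$.
\end{assump}

\begin{assump}\label{ass:ind}
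The functions $\psi_j$ are independent, and the variables $\psi_j(z)$ and $\m{E}_{ij}$ have uniformly bounded fourth moments.
\end{assump}

All of these are assumed in \cite{JW}. Assumption \ref{ass:ind} is needed only for Theorem \ref{thm:residual} and Proposition \ref{prop:C}.

\subsection{Notation}

For a symmetric matrix $\m{H}$, the eigenvalues in decreasing order are $\mu_1(\m{H}),\mu_2(\m{H}),\ldots$, and $\|v\|_{\m{H}}^2\coloneqq v^\top\m{H}v$. We write $\|\cdot\|_2$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order.

Let $\bPhi$ have rows $\phi(z_i)^\top$, and put $\m{K}\coloneqq\bPhi\bPhi^\top$ and $\bL\coloneqq\mathrm{diag}(\lambda_1,\lambda_2,\ldots)$. The subscripts $\leq k$ and $>k$ select the first $k$ features and the remaining ones. Thus $\m{K}_{\leq k}=\bPhi_{\leq k}\bPhi_{\leq k}^\top$, $\m{K}_{>k}=\bPhi_{>k}\bPhi_{>k}^\top$ and $\m{K}_{>0}=\m{K}$. The $n\times k$ matrix $\m{U}\coloneqq\bPhi_{\leq k}\bL_{\leq k}^{-1/2}$ has rows $u(z_i)_{\leq k}^\top=[u_1(z_i)\,\cdots\,u_k(z_i)]$. If $k\geq\kmax$, then $\lambda_{k+1}$ and all objects with subscript $>k$ are zero. Finally, put
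\[
\tau\coloneqq\sigma_x^2+n\gamma,\qquad
\bD\coloneqq p^{-1}\m{X}\m{X}^\top-\m{K}-\sigma_x^2\m{I}_n,\qquad
\m{A}_k\coloneqq\m{K}_{>k}+\tau\m{I}_n+\bD,
\]
so that $\m{A}=\m{K}_{\leq k}+\m{A}_k$.

\section{Main results on prediction error}\label{sec:main}

For $v\in\R^n$ let $\hat\theta(v)\coloneqq\bPhi^\top\m{A}^{-1}v$. The bias, variance and residual terms are
\[
B\coloneqq\|\hat\theta(\bPhi\theta^*)-\theta^*\|_{\bL}^2,\qquad
V\coloneqq\E_{\beps}\|\hat\theta(\beps)\|_{\bL}^2,\qquad
S_i\coloneqq\E_{test,\beps}|h_i^\top\m{A}^{-1}\m{y}|^2,
\]
where
\[
h_1\coloneqq\frac1p\bPsi\bpsi(z_{test})-\bPhi\phi(z_{test}),\qquad
h_2\coloneqq\frac{\sigma_x}{p}\m{E}\bpsi(z_{test}),\qquad
h_3\coloneqq\frac{\sigma_x}{p}\m{X}\m{e}_{test}.
\]
Subscripts on $\E$ name the variables integrated out, and $test$ stands for $(z_{test},\m{e}_{test})$. These terms matter because of the following decomposition from \cite[Lemma 1]{JW}.

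\begin{lem}\label{lem:decomp}
If $\m{A}$ is invertible, then $\E_{test,\beps}|\hat y_{test}-g(z_{test})|^2\leq4(B+V+S_1+S_2+S_3)$.
\end{lem}

In \cite{JW}, $\bD$ and the $S_i$ are written with the series $\sum_l u_l(z)\int\bpsi u_l\,\mathrm{d}\mu$ in place of $\bpsi(z)$. By Pythagoras' theorem, at an independent point $z\sim\mu$ the first $r$ terms of this series approximate $\bpsi(z)$ with mean-square error $p\sum_{l>r}\lambda_l$, which tends to zero. The definitions therefore agree almost surely.

\subsection{Bounding \texorpdfstring{$B$ and $V$}{B and V}}

For $1\leq k<\kmax$, following \cite{BS,JW}, define
\begin{gather*}
\alpha_k\coloneqq\inf_z\frac{\|\phi(z)_{>k}\|_2^2}{\tr(\bL_{>k})},\qquad
\beta_k\coloneqq\sup_z\max\left\{\frac{\|u(z)_{\leq k}\|_2^2}{k},\frac{\|\phi(z)_{>k}\|_2^2}{\tr(\bL_{>k})},\frac{\|\bL_{>k}^{1/2}\phi(z)_{>k}\|_2^2}{\tr(\bL_{>k}^2)}\right\},\\
r_k(\bL^2)\coloneqq\frac{\tr(\bL_{>k}^2)}{\lambda_{k+1}^2},\qquad
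R_k(\bL)\coloneqq\frac{\tr(\bL_{>k})^2}{\tr(\bL_{>k}^2)}.
\end{gather*}
For $k=\kmax<\infty$, only the first ratio is kept in $\beta_k$. Each ratio has mean one under $\mu$, so $\beta_k\geq1$. The \emph{concentration coefficient} is
\[
\rho_{k,n}\coloneqq\frac{M}{m}\geq1,\qquad\text{where}\quad
m\coloneqq\mu_n(\m{K}_{>k})+\tau,\quad
M\coloneqq n\lambda_{k+1}+\mu_1(\m{K}_{>k})+\tau,
\]
and the exceptional events are
\[
C_{p,n}^{(k)}\coloneqq\{2\|\bD\|_2\geq m\},\qquad D_n^{(k)}\coloneqq\{m=0\}\subseteq C_{p,n}^{(k)}.
\]

\begin{thm}\label{thm:main}
Let $1\leq k<\kmax$ satisfy $16\beta_kk\log k\leq n$, and let $\delta>0$. With probability at least $1-\delta-2\exp\bigl(-\frac{n}{16\beta_kk}\bigr)-\Prob(C_{p,n}^{(k)})$, the matrix $\m{A}$ is invertible and
\begin{align*}
V&\leq8\sigma_y^2\left[\rho_{k,n}\frac kn+\rho_{k,n}^2\min\left\{\frac{r_k(\bL^2)}{n},\ \frac{n}{R_k(\bL)}\frac{\tr(\bL_{>k})^2}{(\alpha_k\tr(\bL_{>k})+\sigma_x^2+n\gamma)^2}\right\}\right],\\[0.4em]
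B&\leq44\left[\frac{\rho_{k,n}}{\delta}\|\theta^*_{>k}\|_{\bL_{>k}}^2+\rho_{k,n}^2\frac{\|\theta^*_{\leq k}\|_{\bL_{\leq k}^{-1}}^2}{n^2}\bigl(\beta_k\tr(\bL_{>k})+\sigma_x^2+n\gamma\bigr)^2\right].
\end{align*}
\end{thm}

The statement of \cite[Theorem 1]{JW} assumes $c\beta_kk\log k\leq n$. It has the factor $c_1\rho_{k,n}^2$ on both terms of $V$ and $c_2\rho_{k,n}^3$ on both terms of $B$, and its probability is
\[
1-\delta-16\exp\Bigl(-\frac{c'n}{\beta_k^2k}\Bigr)-2\Prob(C_{p,n}^{(k)})-2\Prob(D_n^{(k)}).
\]
Since $\rho_{k,n}\geq1$ and $\beta_k\geq1$, it follows from Theorem \ref{thm:main} with $c=16$, $c'=1/16$, $c_1=8$ and $c_2=44$.

The proof of Theorem \ref{thm:main} rests on the following deterministic inequality. Both are proved in Section \ref{sec:proof_main}.

\begin{lem}[Stability]\label{lem:stable}
Suppose that $2\|\bD\|_2<m$ and $\m{U}^\top\m{U}\succeq\frac n2\m{I}_k$. Then for every $v\in\R^n$,
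\[
\|\hat\theta(v)\|_{\bL}^2\leq\frac{3M}{n}\|v\|_{\m{A}_k^{-1}}^2\leq\frac{6\rho_{k,n}}{n}\|v\|_2^2 .
\]
\end{lem}

The same proof with an empty tail gives \cite[Theorem 2]{JW}; see Section \ref{sec:proof_finite}.

\begin{thm}\label{thm:finite}
Let $k=\kmax<\infty$, $\max(\sigma_x,\gamma)>0$ and $16\beta_kk\log k\leq n$. With probability at least $1-\exp\bigl(-\frac{n}{16\beta_kk}\bigr)-\Prob(C_{p,n}^{(k)})$,
\[
V\leq6\sigma_y^2\frac{\kmax}{n},\qquad
B\leq9\,\frac{\|\theta^*_{\leq k}\|_{\bL_{\leq k}^{-1}}^2}{n^2}(\sigma_x^2+n\gamma)^2 .
\]
\end{thm}

\subsection{Bounding \texorpdfstring{$S_1$, $S_2$, $S_3$}{S1, S2, S3}}

The remaining two results are not needed for Theorem \ref{thm:main}. We include them so that the whole bound on the prediction error is proved here. Put
\[
v_1\coloneqq\sup_{z,z'}\frac1p\sum_{j=1}^p\mathrm{Var}[\psi_j(z)\psi_j(z')],\qquad
v_2\coloneqq\sup_z\frac1p\sum_{j=1}^p\E[\psi_j(z)^2],\qquad
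v_3\coloneqq\max_j\E[\m{E}_{1j}^4].
\]
The next statement is \cite[Theorem 3]{JW} with the redundant term $\Prob(D_n^{(0)})$ removed. It is proved in Section \ref{sec:proof_residual}.

\begin{thm}\label{thm:residual}
Let $\delta_1,\delta_2,\delta_3>0$. With probability at least $1-\sum_i\delta_i$,
\[
S_1+S_2+S_3\leq\frac{n^2}{p}\left(\frac{v_1}{\delta_1}+\frac{\sigma_x^2v_2}{\delta_2}+\frac{\sigma_x^2(v_2+\sigma_x^2)}{\delta_3}\right)\frac{\sup_z|g(z)|^2+\sigma_y^2/n}{\mu_n(\m{A})^2},
\]
the inequality being read as vacuous if $\m{A}$ is singular. With probability at least $1-\sum_i\delta_i-\Prob(C_{p,n}^{(0)})$, the same bound holds with $\mu_n(\m{A})$ replaced by $(\mu_n(\m{K})+\sigma_x^2+n\gamma)/2$.
\end{thm}

\subsection{Probability of the event \texorpdfstring{$C_{p,n}^{(k)}$}{C}}

An entrywise variance calculation, given in Section \ref{sec:proof_C}, recovers \cite[Proposition 2]{JW} with smaller constants.

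\begin{prop}\label{prop:C}
For $0\leq k\leq n$ and $s\geq0$ with $s+\tau>0$,
\[
1-\Prob(C_{p,n}^{(k)})\geq\left(1-\frac{12n^2}{p}\,\frac{v_1+4\sigma_x^2v_2+\sigma_x^4v_3}{(s+\sigma_x^2+n\gamma)^2}\right)\Prob\bigl(\mu_n(\m{K}_{>k})\geq s\bigr).
\]
\end{prop}

\section{Interpretation and application of the argument}\label{sec:interp}

\subsection{Comparison with earlier proofs}

The proof of \cite[Theorem 1]{JW} passes through Lemmas 2--7 of that paper, which in turn refer to six lemmas of \cite{BS} or their proofs. Four parts of that argument are absent here.
\begin{itemize}
\item \emph{Solving for the estimator.} The normal equation for $\hat\theta_{\leq k}$ and the Woodbury identity are not used. The $k\times k$ matrix $\bL_{\leq k}^{-1}+\m{U}^\top\m{A}_k^{-1}\m{U}$, whose inverse also underlies the calculation in \cite{ITJ}, never appears.
\item \emph{Block-by-block estimates.} The bias is no longer split into four head--tail interactions with an argument for each. Lemma \ref{lem:stable} is applied to two vectors for the bias, and once more for the variance.
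\item \emph{Two-sided concentration.} The bounds in \cite[Lemmas 4 and 6]{JW} involve the trace and both extreme eigenvalues of $\m{U}^\top\m{U}$. We use only its smallest eigenvalue. Unlike \cite{MKDM}, we need no condition linking it to the conditioning of the tail.
\item \emph{Perturbation arguments inside the bias bound.} The matrix $\bD$ enters once, in \eqref{eq:sandwich} below.
\end{itemize}
The first power of $\rho_{k,n}$ on the term $k/n$ is already implicit in \cite[Lemma 5]{JW}. The powers one and two in the bias bound improve on the third power stated in \cite{BS,JW}. We do not claim that they are optimal.

\subsection{Kernel regression and convergence rates}

The proof of Theorem \ref{thm:main} uses nothing about $\bD$ except symmetry and $2\|\bD\|_2<m$. It therefore applies to any symmetric perturbation of a kernel matrix that is independent of $\beps$. Taking $\bD=\m{0}$ and $\sigma_x=0$ gives, in the present Mercer setting, the kernel ridge regression bounds of \cite[Theorem 2]{BS} wherever $\rho_{k,n}$ is finite.

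The convergence rates in \cite[Section 4]{JW} come from substituting choices of $k$ and bounds on $\rho_{k,n}$ into the results reproved above. We do not repeat those calculations. With Theorem \ref{thm:main} as the input, a bound on $\rho_{k,n}$ enters the bias squared rather than cubed.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:decomp}}

\begin{proof}
Since $p^{-1}\m{X}\m{x}_{test}=\bPhi\phi(z_{test})+h_1+h_2+h_3$,
\[
\hat y_{test}-g(z_{test})=\phi(z_{test})^\top\bigl(\hat\theta(\m{y})-\theta^*\bigr)+\sum_{i=1}^3h_i^\top\m{A}^{-1}\m{y}.
\]
The first term has mean square $B+V$, because $\E[\phi(z_{test})\phi(z_{test})^\top]=\bL$ and $\m{y}=\bPhi\theta^*+\beps$ with $\beps$ centred. The square of a sum of four numbers is at most four times the sum of their squares.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof_main}

Write $\rho=\rho_{k,n}$. If $2\|\bD\|_2<m$, then $m>0$ and $\pm\bD\preceq\frac12(\m{K}_{>k}+\tau\m{I}_n)$. Hence
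\begin{equation}\label{eq:sandwich}
\tfrac m2\m{I}_n\preceq\tfrac12(\m{K}_{>k}+\tau\m{I}_n)\preceq\m{A}_k\preceq\tfrac{3M}{2}\m{I}_n .
\end{equation}
In particular $\m{A}\succeq\m{A}_k$ is invertible, with $\|\m{A}^{-1}\|_2\leq2/m$.

\begin{proof}[Proof of Lemma \ref{lem:stable}]
Put $a=\m{A}^{-1}v$ and $\theta=\hat\theta(v)=\bPhi^\top a$. Then $v=\m{K}_{\leq k}a+\m{A}_ka$ and $\m{K}_{\leq k}a=\m{U}\bL_{\leq k}^{1/2}\theta_{\leq k}$. Expanding the square,
\begin{align*}
\|v\|_{\m{A}_k^{-1}}^2&=\|\m{K}_{\leq k}a\|_{\m{A}_k^{-1}}^2+2a^\top\m{K}_{\leq k}a+a^\top\m{A}_ka\\
&\geq\frac{2}{3M}\|\m{U}\bL_{\leq k}^{1/2}\theta_{\leq k}\|_2^2+\frac12\|\theta_{>k}\|_2^2
\ \geq\ \frac{n}{3M}\|\theta\|_{\bL}^2 .
\end{align*}
The first inequality drops the nonnegative cross term and uses \eqref{eq:sandwich} with $a^\top\m{K}_{>k}a=\|\theta_{>k}\|_2^2$. The second uses $\m{U}^\top\m{U}\succeq\frac n2\m{I}_k$ and $n\lambda_l\leq M$ for $l>k$. The remaining claim follows from $\m{A}_k^{-1}\preceq\frac2m\m{I}_n$.
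\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $\delta<1$. Put $b=\bPhi_{>k}\theta^*_{>k}$. We work outside $C_{p,n}^{(k)}$, on the event that
\begin{equation}\label{eq:good}
\m{U}^\top\m{U}\succeq\frac n2\m{I}_k,\qquad
\|\bPhi_{>k}\bL_{>k}^{1/2}\|_F^2\leq2n\tr(\bL_{>k}^2),\qquad
\|b\|_2^2\leq\frac n\delta\|\theta^*_{>k}\|_{\bL_{>k}}^2 .
\end{equation}

\emph{Variance.} We have $V=\sigma_y^2\|\m{G}\|_F^2$, where $\m{G}=\bL^{1/2}\bPhi^\top\m{A}^{-1}$. By Lemma \ref{lem:stable}, each of the first $k$ rows of $\m{G}$ has squared norm at most $\|\m{G}\|_2^2\leq6\rho/n$. The other rows contribute at most $\|\bPhi_{>k}\bL_{>k}^{1/2}\|_F^2\|\m{A}^{-1}\|_2^2$. Thus
\begin{equation}\label{eq:V}
V\leq\sigma_y^2\left(\frac{6\rho k}{n}+\frac{8n\tr(\bL_{>k}^2)}{m^2}\right).
\end{equation}

\emph{Bias.} The vector $w=\m{U}(\m{U}^\top\m{U})^{-1}\bL_{\leq k}^{-1/2}\theta^*_{\leq k}$ satisfies
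\[
\bPhi_{\leq k}^\top w=\theta^*_{\leq k},\qquad\|w\|_2^2\leq\frac2n\|\theta^*_{\leq k}\|_{\bL_{\leq k}^{-1}}^2 .
\]
Hence $\bPhi\theta^*=\m{K}_{\leq k}w+b=\m{A}w-\m{A}_kw+b$, while $\hat\theta(\m{A}w)=\bPhi^\top w$ has the same head as $\theta^*$. By linearity,
\begin{equation}\label{eq:error}
\hat\theta(\bPhi\theta^*)-\theta^*=\hat\theta(b)-\hat\theta(\m{A}_kw)+\begin{bmatrix}0\\ \bPhi_{>k}^\top w\end{bmatrix}-\begin{bmatrix}0\\ \theta^*_{>k}\end{bmatrix}.
\end{equation}
Applying Lemma \ref{lem:stable} to the first two terms gives
\[
\frac B4\leq\frac{6\rho}{n}\|b\|_2^2+\frac{3M}{n}w^\top\m{A}_kw+\lambda_{k+1}w^\top\m{K}_{>k}w+\|\theta^*_{>k}\|_{\bL_{>k}}^2 .
\]
By \eqref{eq:sandwich} and the definition of $M$, the two middle terms total at most $(\frac92+1)M^2\|w\|_2^2/n$. With \eqref{eq:good} and $\rho/\delta\geq1$, this gives
\begin{equation}\label{eq:B}
B\leq\frac{28\rho}{\delta}\|\theta^*_{>k}\|_{\bL_{>k}}^2+\frac{44M^2}{n^2}\|\theta^*_{\leq k}\|_{\bL_{\leq k}^{-1}}^2 .
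\end{equation}

\emph{The stated form.} The diagonal entry $\|\phi(z_1)_{>k}\|_2^2$ of $\m{K}_{>k}$ lies between the extreme eigenvalues of that matrix. It also lies between $\alpha_k\tr(\bL_{>k})$ and $\beta_k\tr(\bL_{>k})$. Therefore
\[
\max\{n\lambda_{k+1},\ \alpha_k\tr(\bL_{>k})+\tau\}\leq M=\rho m\leq\rho\bigl(\beta_k\tr(\bL_{>k})+\tau\bigr).
\]
Using the left inequality for $m$ in \eqref{eq:V}, and the right one for $M$ in \eqref{eq:B}, gives the two bounds of the theorem.

\emph{Probability of \eqref{eq:good}.} Apply Lemma \ref{lem:chernoff} below with $q=1/(\beta_kk)$ and $\xi_i=q^{1/2}u(z_i)_{\leq k}$. The first condition fails with probability at most $ke^{-nq/8}\leq e^{-nq/16}$, since $\log k\leq nq/16$.

For the second condition, the i.i.d.\ variables $\eta_i=\|\bL_{>k}^{1/2}\phi(z_i)_{>k}\|_2^2/(\beta_k\tr(\bL_{>k}^2))$ lie in $[0,1]$ and have mean $1/\beta_k$. Convexity gives $\E e^{\eta_i}\leq1+(e-1)/\beta_k$, so the failure probability is
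\[
\Prob\Bigl(\sum_i\eta_i>2n/\beta_k\Bigr)\leq e^{-(3-e)n/\beta_k}\leq e^{-nq/16}.
\]
The third condition fails with probability at most $\delta$ by Markov's inequality, since $\E\|b\|_2^2=n\|\theta^*_{>k}\|_{\bL_{>k}}^2$. A union bound finishes the proof.
\end{proof}

The last lemma is a special case of the matrix Chernoff bound \cite{AW,Tropp}. Its proof is the iteration of Ahlswede and Winter, with the rank-one case of the Golden--Thompson inequality checked directly.

\begin{lem}\label{lem:chernoff}
Let $\xi_1,\ldots,\xi_n$ be i.i.d.\ in $\R^k$, with $\|\xi_i\|_2\leq1$ and $\E[\xi_i\xi_i^\top]=q\m{I}_k$. Then
\[
\Prob\Bigl(\mu_k\Bigl(\sum_{i=1}^n\xi_i\xi_i^\top\Bigr)<\frac{nq}{2}\Bigr)\leq ke^{-nq/8}.
\]
\end{lem}

\begin{proof}
Fix a symmetric matrix $\m{H}$ and a vector $\xi$ with $\|\xi\|_2\leq1$. Let $\m{Q}_t=\exp(-\m{H}-t\xi\xi^\top)$ and $f(t)=\xi^\top\m{Q}_t\xi$. Duhamel's formula for the derivative of a matrix exponential reads
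\[
\m{Q}_t'=-\int_0^1\m{Q}_t^s\xi\xi^\top\m{Q}_t^{1-s}\,\mathrm{d}s,
\]
and H\"older's inequality in an eigenbasis of $\m{Q}_t$ gives $0\leq\xi^\top\m{Q}_t^s\xi\leq f(t)^s$ for $0<s<1$. Hence $(\tr\m{Q}_t)'=-f(t)$ and $f'(t)\geq-f(t)$. So $f(t)\geq e^{-t}f(0)$ for $t\geq0$, and since $1-e^{-1}>5/8$, integration over $[0,1]$ yields
\[
\tr e^{-\m{H}-\xi\xi^\top}\leq\tr e^{-\m{H}}-\tfrac58\,\xi^\top e^{-\m{H}}\xi .
\]
With $\m{H}_i=\sum_{l\leq i}\xi_l\xi_l^\top$, independence now gives $\E\tr e^{-\m{H}_i}\leq(1-5q/8)\,\E\tr e^{-\m{H}_{i-1}}$. Thus $\E e^{-\mu_k(\m{H}_n)}\leq\E\tr e^{-\m{H}_n}\leq ke^{-5nq/8}$, and Markov's inequality proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}\label{sec:proof_finite}

\begin{proof}
Follow the proof of Theorem \ref{thm:main} with $k=\kmax$. Now $m=M=\tau$ and $\rho=1$, and only the first condition in \eqref{eq:good} is needed. The bound on $V$ is \eqref{eq:V}. In \eqref{eq:error} only $\hat\theta(\m{A}_kw)$ remains, so $B\leq\frac{9\tau^2}{2n}\|w\|_2^2\leq\frac{9\tau^2}{n^2}\|\theta^*_{\leq k}\|_{\bL_{\leq k}^{-1}}^2$.
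\end{proof}

\subsection{Proof of Theorem \ref{thm:residual}}\label{sec:proof_residual}

\begin{proof}
The matrix $\E_{\beps}[\m{y}\m{y}^\top]=\bPhi\theta^*(\bPhi\theta^*)^\top+\sigma_y^2\m{I}_n$ has norm at most $n\sup_z|g(z)|^2+\sigma_y^2$. Hence
\[
S_i\leq\frac{n\sup_z|g(z)|^2+\sigma_y^2}{\mu_n(\m{A})^2}\,\E_{test}\|h_i\|_2^2 .
\]
Given $z_1,\ldots,z_n,z_{test}$, the $l$th coordinates of $h_1$, $h_2$ and $h_3$ are the centred averages over $j=1,\ldots,p$ of
\[
\psi_j(z_l)\psi_j(z_{test}),\qquad\sigma_x\m{E}_{lj}\psi_j(z_{test}),\qquad\sigma_x\m{X}_{lj}(\m{e}_{test})_j
\]
respectively. In each case the summands are conditionally independent over $j$. The coordinates therefore have second moments at most $v_1/p$, $\sigma_x^2v_2/p$ and $\sigma_x^2(v_2+\sigma_x^2)/p$. Summing over $l$ and applying Markov's inequality to $\E_{test}\|h_i\|_2^2$ at level $\delta_i$ proves the first claim. The second follows because $\mu_n(\m{A})\geq(\mu_n(\m{K})+\tau)/2>0$ outside $C_{p,n}^{(0)}$.
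\end{proof}

\subsection{Proof of Proposition \ref{prop:C}}\label{sec:proof_C}

\begin{proof}
Condition on $z_1,\ldots,z_n$. Then $\bD_{il}$ is the centred average over $j$ of the independent variables
\[
\m{X}_{ij}\m{X}_{lj}=\psi_j(z_i)\psi_j(z_l)+\sigma_x\bigl[\psi_j(z_i)\m{E}_{lj}+\psi_j(z_l)\m{E}_{ij}\bigr]+\sigma_x^2\m{E}_{ij}\m{E}_{lj}.
\]
Averaged over $j$, the variances of the three terms are at most $v_1$, $4\sigma_x^2v_2$ and $\sigma_x^4v_3$. Consequently
\[
\E\bigl[\|\bD\|_F^2\,\big|\,z_1,\ldots,z_n\bigr]\leq\frac{3n^2}{p}\bigl(v_1+4\sigma_x^2v_2+\sigma_x^4v_3\bigr).
\]
When $\mu_n(\m{K}_{>k})\geq s$, the event $C_{p,n}^{(k)}$ forces $\|\bD\|_F^2\geq(s+\tau)^2/4$. Apply the conditional Markov inequality, take complements, and integrate over $\{\mu_n(\m{K}_{>k})\geq s\}$.
\end{proof}

\end{document}
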